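\documentclass[a4paper,12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ExactOne}{\textsc{Exact-One}}
\newcommand{\Uniform}{\textsc{Planar Uniform Nash}}
\newcommand{\RowUniform}{\textsc{Planar Row-Uniform Nash}}
\newcommand{\Prescribed}{\textsc{Planar Prescribed Support}}

\title{ETH-Tight Complexity of Computing Uniform Nash Equilibria on Planar Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the number of distinct payoffs affects the time needed to find a uniform Nash equilibrium of a planar bimatrix game. With one positive payoff value per player, such an equilibrium always exists and is easy to find (Addario-Berry et al., 2007). With a second value for one player, its existence is NP-complete (Ishizuka and Kamiyama, 2022).

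We solve the problem for planar games with $n$ pure strategies and at most $\rho$ distinct positive payoffs per player in time $2^{O(\sqrt{\rho n})}$, up to a factor polynomial in the input length. Under the Exponential Time Hypothesis (ETH), this is optimal for every constant $\rho\ge2$ and, subject to a mild regularity condition, for every $\rho=\rho(n)$ between $2$ and $n$. For polynomially bounded integer payoffs, the optimal time under ETH is $2^{\Theta(\sqrt{n\log n})}$. The square root disappears if only the row player has to be uniform. In that case ETH gives the lower bound $2^{\Omega(n/\log n)}$ for payoffs in $\{0,1,2\}$, and the tight bound $2^{\Theta(n)}$ for polynomially bounded integer payoffs.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium of a two-player game is PPAD-complete \cite{CDT09}. It stays so for win-lose games, whose payoffs are $0$ or $1$ \cite{AKV05}, and even for win-lose games with at most three nonzero entries in each row and column \cite{BFGS26}. These results have directed attention to simple equilibria and to games with additional structure.

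A uniform Nash equilibrium is one in which each player picks uniformly from a set of pure strategies. It need not exist, and Bonifaci et al.\ \cite{BIL08} proved that its existence is NP-complete for win-lose games. Structure can be imposed through the bipartite digraph that records the nonzero payoffs. Addario-Berry et al.\ \cite{AOV07} showed that a win-lose game with a planar digraph has a uniform equilibrium that can be found in polynomial time. Datta and Krishnamurthy \cite{DK10} extended this to some larger classes of graphs.

Ishizuka and Kamiyama \cite{IK22} classified planar games by their numbers of payoff values. In a $\langle\rho_r,\rho_c\rangle$-game, the two players have at most $\rho_r$ and $\rho_c$ distinct positive payoffs. They proved that the existence of a uniform equilibrium is NP-complete already for $\langle1,2\rangle$-planar games. The number of payoff values also appears in the work of Hermelin et al.\ \cite{HHKW10}, who showed that finding an equilibrium of a planar game is fixed-parameter tractable in this number together with the support size.

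NP-completeness does not distinguish two payoff values from many, and it says little about how much planarity helps. Many NP-complete problems on planar graphs can be solved in time $2^{O(\sqrt n)}$ \cite{LT80}. For uniform equilibria of planar games with $n$ strategies, we know of no earlier algorithm with running time $2^{o(n)}$. The reduction of \cite{IK22} has cubic size, so under the Exponential Time Hypothesis (ETH) it excludes only time $2^{o(n^{1/3})}$.

\subsection{Our Results}

We address two questions.
\begin{enumerate}
\item[(1)] How does the optimal running time for $\langle\rho_r,\rho_c\rangle$-planar games depend on $\rho_r$ and $\rho_c$?
\item[(2)] Does the speed-up from planarity survive if only one player has to be uniform?
\end{enumerate}

Under ETH, the answer to the first question is $2^{\Theta(\sqrt{\rho n})}$, where $\rho=\max\{\rho_r,\rho_c\}\ge2$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The lower bound allows $\rho$ to be any efficiently computable function with $2\le\rho(n)\le n$ and $\rho(n+1)\le2\rho(n)$, and it holds even if $\rho_r=1$. Thus the exponent grows from $\sqrt n$ to $n$ as payoff values are added. The algorithm also counts the uniform equilibria.

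Under ETH, the answer to the second question is negative, even for $\langle1,2\rangle$-games (Theorem \ref{thm:row}). Table \ref{tab} compares the two problems. One gap remains: for row-uniform equilibria with payoffs in $\{0,1,2\}$, our exponents differ by a factor $\log n$. The same method gives an ETH lower bound of $2^{\Omega(n/\log n)}$ for deciding whether a planar \emph{win-lose} game has an equilibrium that uses all of a given set of strategies (Theorem \ref{thm:winlose}). This is one of the decision problems of Gilboa and Zemel \cite{GZ89}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Payoffs & Both players uniform & Row player uniform\\
\midrule
$\langle1,2\rangle$, in $\{0,1,2\}$ & $2^{\Theta(\sqrt n)}$ & $2^{\Omega(n/\log n)}$ and $2^{O(n)}$\\
integers at most $n^2$ & $2^{\Theta(\sqrt{n\log n})}$ & $2^{\Theta(n)}$\\
arbitrary & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
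\bottomrule
\end{tabular}
\caption{Time to decide existence on planar games, up to polynomial factors. The lower bounds assume ETH.}
\label{tab}
\end{table}

\paragraph{Technical Overview}
The algorithm is a dynamic program over planar separators \cite{LT80}. A separator vertex must remember its partial payoff. For a vertex of out-degree $d$ this takes $O(\sqrt{\rho d})$ bits, and the squares of these costs sum to $O(\rho n)$. We therefore use Djidjev's separators with vertex costs \cite{Dji00}. Charging separator vertices by their number of states is familiar from the work of de Berg et al.\ \cite{BBK20}. An exponent of similar shape arises in the coloring of disks \cite{BBM18}.

The lower bound replaces the clause-variable gadget of \cite{IK22} by a junction at which $\Theta(\rho)$ wires cross at once. The junction is a single equation in binary digits, as in the classical hardness proof for Subset Sum \cite{Kar72}. When one player may use arbitrary probabilities, no crossings are needed. A single probability then stores a whole set as a product of primes, as in the hardness proof for Subset Product \cite{GJ79}.

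In both reductions, the main task is to make every equilibrium obey all the equations. In \cite{IK22} this is done through a central vertex, whose payoff forces the use of a weight that grows with the formula. We instead put a small ring in each face, so that an equilibrium that uses one ring must use all of them. The rings play the role that generalized matching pennies plays in \cite{CDT09,BFGS26}, but they respect planarity and have linear total size.

\section{Preliminaries}

Logarithms are to base $2$, except for $\ln$.

\subsection{Bimatrix Games}

A bimatrix game consists of a set $R$ of \emph{rows}, a set $C$ of \emph{columns}, and non-negative rational matrices $M_R,M_C$ indexed by $R\times C$. These are the payoffs of the row player and of the column player. We write $n=|R|+|C|$, and $L$ for the length of the input. The game is a \emph{$\langle\rho_r,\rho_c\rangle$-game} if $M_R$ has at most $\rho_r$ distinct positive entries and $M_C$ has at most $\rho_c$.

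A Nash equilibrium is a pair of probability distributions on $R$ and $C$, each a best response to the other. It is \emph{uniform} if both distributions are uniform on their supports, and \emph{row-uniform} if the distribution on $R$ is.

\subsection{Edge-Weighted Digraphs of Bimatrix Games}

As in \cite{IK22}, we identify a game with a bipartite digraph on $V=R\sqcup C$. Put $w(r,c)=M_R(r,c)$ and $w(c,r)=M_C(r,c)$, and let $w$ be zero on pairs from the same side. The arcs are the pairs of positive weight. The game is \emph{planar} if the underlying undirected graph is planar. Antiparallel arcs are allowed, so a planar game has at most $4n$ arcs.

\paragraph{Profiles and Loads}
A \emph{profile} is a vector $z\in\mathbb R_{\ge0}^V$ that is nonzero on $R$ and nonzero on $C$. Normalizing its two parts gives a pair of mixed strategies. A vertex $v$ is \emph{played} if $z_v>0$, and its \emph{load} is
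\[
\ell(v)=\sum_{u\in V}w(v,u)z_u .
\]
Let $\alpha$ be the largest load of a row and $\beta$ the largest load of a column. The profile is an equilibrium exactly when every played row has load $\alpha$ and every played column has load $\beta$.

We always scale a row-uniform equilibrium so that $z$ is $0/1$-valued on $R$, and a uniform one so that it is $0/1$-valued on $V$. The supports of uniform equilibria correspond to the undominated out-regular subgraphs of \cite{IK22}.

\paragraph{Rings}
Let $K\ge2$ be an integer. A \emph{$K$-ring} consists of columns $g_1,\dots,g_k$ and rows $b_1,\dots,b_k$, where $k\ge2$ and indices are cyclic. Exactly the following arcs leave these vertices (Figure \ref{fig:ring}):
\begin{itemize}
\item an arc $(g_i,b_i)$ of weight $K$ and an arc $(b_i,g_{i+1})$ of weight $1$, for each $i$;
\item one more arc of weight $1$ from each $g_i$. If it goes to $b_{i-1}$, then $g_i$ is a \emph{receiver}. Otherwise it goes to a row outside all rings, called a \emph{target} of the ring, and $g_i$ is a \emph{sender}.
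\end{itemize}
We require each ring to have a receiver. A ring is \emph{active} in a profile if all its vertices and all its targets are played.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[col/.style={draw,circle,inner sep=2pt},row/.style={draw,rectangle,minimum size=6mm}]
\node[col] (g1) at (90:1.7) {$g_1$};
\node[row] (b1) at (30:1.7) {$b_1$};
\node[col] (g2) at (-30:1.7) {$g_2$};
\node[row] (b2) at (-90:1.7) {$b_2$};
\node[col] (g3) at (-150:1.7) {$g_3$};
\node[row] (b3) at (150:1.7) {$b_3$};
\node[row] (in) at (90:3.1) {};
\node[row] (t2) at (-30:3.2) {};
\node[row] (t3) at (-150:3.2) {};
\draw[->,dashed] (g1)--(b1);
\draw[->,dashed] (g2)--(b2);
\draw[->,dashed] (g3)--(b3);
\draw[->,thick] (b1)--(g2);
\draw[->,thick] (b2)--(g3);
\draw[->,thick] (b3) to[bend left=20] (g1);
\draw[->,thick] (g1) to[bend left=20] (b3);
\draw[->,thick] (in)--(g1);
\draw[->,thick] (g2)--(t2);
\draw[->,thick] (g3)--(t3);
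\end{tikzpicture}
\caption{A ring with receiver $g_1$ and senders $g_2,g_3$. Squares are rows and circles are columns. Dashed arcs have weight $K$, and solid arcs have weight $1$.}
\label{fig:ring}
\end{figure}

A game is \emph{$K$-ringed} if its vertices are partitioned into $K$-rings and a \emph{core} such that
\begin{enumerate}
\item[(i)] the core induces an acyclic digraph;
\item[(ii)] every arc from the core to a ring ends at a receiver;
\item[(iii)] every vertex has an entering arc.
\end{enumerate}

\begin{lemma}\label{lem:ring}
Every row-uniform equilibrium of a $K$-ringed game has the following properties.
\begin{enumerate}
\item[(a)] Both $\alpha$ and $\beta$ are positive, so every played vertex has a played out-neighbor.
\item[(b)] Every ring with a played receiver is active.
\item[(c)] Some ring is active, and $\beta=K+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Some column is played, and it has an entering arc by (iii). Hence $\alpha>0$, and likewise $\beta>0$. This proves (a).

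Suppose that a receiver is played. Both its out-neighbors lie in its ring, so some $b_j$ is played. Then $\beta\ge\ell(g_j)\ge K>1$. By (a), $g_{j+1}$ is played, so its load exceeds $1$. Its arc of weight $1$ contributes at most $1$, and therefore $b_{j+1}$ is played. Continuing around the ring, we see that all its vertices are played. The receiver now has load $K+1$, so $\beta=K+1$. Each sender of the ring must also have load $K+1$, so its target is played. This proves (b).

By (a), the played vertices contain a directed cycle. By (i), this cycle meets a ring. If it also meets the core, it contains a receiver by (ii). Otherwise it is a whole ring, or a $2$-cycle through a receiver. In every case some receiver is played, and (c) follows from the previous paragraph.
\end{proof}

We will attach rings to a plane graph as follows. Place a hub in each face, and draw \emph{spokes} from the hub to vertices on the boundary of that face. Spokes may be parallel and may be subdivided. Then expand each hub into a ring with one column $g_i$ for each spoke, in the cyclic order of the spokes. A spoke directed toward the hub ends at a receiver, and a spoke directed away from it starts at a sender. These operations preserve planarity.

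\subsection{Background on Computational Complexity}

ETH states that, for some $\varepsilon>0$, no deterministic algorithm solves \textsc{3-SAT} with $N$ variables in time $O(2^{\varepsilon N})$. By the sparsification lemma \cite{IPZ01}, it is equivalent to the same statement with $N$ the number of clauses.

We use the following separator theorem. We write $h(X)=\sum_{v\in X}h(v)$.

\begin{theorem}[\cite{Dji00,ADGM07}]\label{thm:sep}
There is a constant $\gamma_0$ with the following property. Given a planar graph with non-negative vertex costs $h$ and non-negative vertex weights $\mu$, one can find in polynomial time a vertex set $X$ such that
\[
h(X)\le\gamma_0\Big(\sum_v h(v)^2\Big)^{1/2}
\]
and every component left after deleting $X$ has at most $2/3$ of the total weight.
\end{theorem}

\paragraph{The Decision Problems}

\begin{definition}\ExactOne

\noindent\textbf{Input:} a system $\Phi$ of equations, each stating that two or three distinct variables sum to $1$. Its \emph{size} $m$ is the total number of occurrences of variables.

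\noindent\textbf{Task:} decide whether $\Phi$ has a $0/1$ solution.
\end{definition}

\begin{definition}\Uniform{} (respectively, \RowUniform)

\noindent\textbf{Input:} a planar bimatrix game.

\noindent\textbf{Task:} decide whether it has a uniform (respectively, row-uniform) equilibrium.
\end{definition}

\begin{definition}\Prescribed

\noindent\textbf{Input:} a planar bimatrix game and a set $Q\subseteq V$.

\noindent\textbf{Task:} decide whether some Nash equilibrium plays every vertex of $Q$.
\end{definition}

The next lemma is a standard consequence of Schaefer's theorem \cite{Sch78} and its linear-size gadgets.

\begin{lemma}\label{lem:eth}
Under ETH, there is $\varepsilon>0$ such that \ExactOne{} cannot be solved in time $O(2^{\varepsilon m})$.
\end{lemma}

\begin{proof}
Given a 3-CNF formula, write $x+\bar x=1$ for each variable $x$. For each clause $y_1\vee y_2\vee y_3$, take four fresh variables and write
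\[
\bar y_1+p+q=1,\qquad y_2+q+r=1,\qquad \bar y_3+r+s=1 .
\]
These equations can be satisfied exactly when some $y_i$ equals $1$. The size is linear in the number of clauses.
\end{proof}

\section{On the Complexity of $\langle\rho_r,\rho_c\rangle$-Planar Bimatrix Games}

We state the four theorems and derive them from three lemmas. The lemmas are proved in Sections \ref{sec:alg}--\ref{sec:row}.

\begin{theorem}\label{thm:upper}
Let $\rho=\max\{\rho_r,\rho_c\}$. Given a $\langle\rho_r,\rho_c\rangle$-planar game, one can count its uniform equilibria, and find one if any exists, in time $2^{O(\sqrt{\rho n})}L^{O(1)}$. If the payoffs are integers at most $W$, where $W\ge2$, the time is also bounded by $2^{O(\sqrt{n\log W})}L^{O(1)}$. The same bounds hold for the uniform equilibria that play every vertex of a given set.
\end{theorem}

\begin{theorem}\label{thm:lower}
Under ETH, there is $\delta>0$ with the following property. Let $\rho(n)$ be an integer function, computable in time polynomial in $n$, with $2\le\rho(n)\le n$ and $\rho(n+1)\le2\rho(n)$ for all $n\ge2$. Then \Uniform{} cannot be solved in time $2^{\delta\sqrt{n\rho(n)}}L^{O(1)}$, even on $\langle1,\rho(n)\rangle$-games with integer payoffs at most $2^{\rho(n)-1}$.
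\end{theorem}

The choices $\rho(n)=2$, $\rho(n)=1+\lfloor\log n\rfloor$ and $\rho(n)=n$ give the three lower bounds for uniform equilibria in Table \ref{tab}.

\begin{theorem}\label{thm:row}
\RowUniform{} can be solved in time $2^nL^{O(1)}$. Under ETH, there is $\delta>0$ such that it cannot be solved
\begin{enumerate}
\item[(a)] in time $O(2^{\delta n/\log n})$ on $\langle1,2\rangle$-games with payoffs in $\{0,1,2\}$, or
\item[(b)] in time $O(2^{\delta n})$ on games with integer payoffs at most $n^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:winlose}
Under ETH, there is $\delta>0$ such that \Prescribed{} cannot be solved in time $O(2^{\delta n/\log n})$ on win-lose games.
\end{theorem}

For a vertex $v$, let $\sigma(v)$ be the number of distinct values of $\sum_{u\in S}w(v,u)$ over all $S\subseteq V$. Define
\[
h(v)=1+\lceil\log\sigma(v)\rceil,\qquad \eta=\Big(\sum_{v\in V}h(v)^2\Big)^{1/2}.
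\]

\begin{lemma}\label{lem:alg}
The tasks of Theorem \ref{thm:upper} can be performed on any planar game in time $2^{O(\eta)}L^{O(1)}$.
\end{lemma}

\begin{lemma}\label{lem:uniform}
There is a constant $\gamma\ge2$ with the following property. Given an \ExactOne{} instance $\Phi$ of size $m$ and an integer $\rho\ge2$, one can construct in polynomial time a $\langle1,\rho\rangle$-planar game that has a uniform equilibrium if and only if $\Phi$ is solvable. The game has at most $\gamma m^2/\min\{\rho,m\}$ vertices, each with an entering arc, and its payoffs are integers at most $2^{\rho-1}$.
\end{lemma}

\begin{lemma}\label{lem:row}
An \ExactOne{} instance of size $m$ can be reduced in polynomial time to each of the following, with $n\ge m$ in every case:
\begin{enumerate}
\item[(a)] \RowUniform{} on a $\langle1,2\rangle$-game with payoffs in $\{0,1,2\}$ and $n=O(m\log m)$;
\item[(b)] \RowUniform{} on a game with integer payoffs at most $m^2$ and $n=O(m)$;
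\item[(c)] \Prescribed{} on a win-lose game with $n=O(m\log m)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $v$ have out-degree $d$, and let $d_1,\dots,d_\rho\ge0$ be the multiplicities of the weights on its outgoing arcs. Then
\[
\sigma(v)\le\prod_{j=1}^{\rho}(1+d_j)\le(1+d/\rho)^\rho .
\]
Since $\ln(1+t)\le\sqrt t$ for $t\ge0$, we get $\ln\sigma(v)\le\sqrt{\rho d}$. The out-degrees sum to at most $4n$, so $\eta^2=O(\rho n)$.

If the payoffs are integers at most $W$, then $\sigma(v)\le2^d$ and $\sigma(v)\le(1+d)W$. Hence
\[
\log\sigma(v)\le\log(1+d)+\min\{d,\log W\}=O(\sqrt{d\log W}),
\]
and so $\eta^2=O(n\log W)$. Both bounds now follow from Lemma \ref{lem:alg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Phi$ have size $m\ge2$, and let $n$ be the least integer with $n\ge2$ and $n\rho(n)\ge\gamma^2m^2$. Then $n>2$, and
\[
n\rho(n)\le4(n-1)\rho(n-1)<4\gamma^2m^2 .
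\]
We have $n\ge\gamma m^2/\rho(n)$. Since $\rho(n)\le n$, we also have $n\ge\gamma m$. So the game given by Lemma \ref{lem:uniform} for $\rho=\rho(n)$ has at most $n$ vertices.

Add isolated rows until there are exactly $n$ vertices. Every column has an entering arc, so $\alpha>0$ in every profile. The new rows are therefore never played in an equilibrium, and the answer is unchanged.

An algorithm as in the theorem would now solve $\Phi$ in time $2^{2\gamma\delta m}m^{O(1)}$. For $\delta=\varepsilon/(4\gamma)$, this contradicts Lemma \ref{lem:eth}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:row} and \ref{thm:winlose}]
For the upper bound, try every support of the row player. It determines the set of best responses of the column player. A linear program then decides whether some distribution on that set makes all the chosen rows best responses.

For the lower bounds, apply Lemmas \ref{lem:eth} and \ref{lem:row}. In cases (a) and (c) of Lemma \ref{lem:row}, the bounds $m\le n=O(m\log m)$ give $n/\log n=O(m)$. In case (b), we have $n=O(m)$ and the payoffs are at most $m^2\le n^2$.
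\end{proof}

\section{Proof of Lemma \ref{lem:alg}}\label{sec:alg}

The $\sigma(v)$ subset sums at a vertex $v$ can be listed by adding its arcs one at a time. Since $\sigma(v)\le2^\eta$, these lists and the costs $h$ can be computed within the time bound.

\subsection{Ordering the Vertices}

We order a vertex set $U$ recursively, starting with $U=V$. Apply Theorem \ref{thm:sep} to the subgraph induced by $U$, with costs $h$ and weights $\mu=h^2$, and obtain a separator $X_U$. List $X_U$ first. Then list the remaining components one after another, each in its recursive order.

Let $v_1,\dots,v_n$ be the resulting order. Every set $U$ in the recursion is an interval of it. Put $V_i=\{v_1,\dots,v_i\}$, and let $B_i$ consist of the vertices of $V_i$ that have a neighbor outside $V_i$ in the underlying graph. We claim that
\begin{equation}\label{eq:boundary}
h(B_i)\le6\gamma_0\eta\qquad\text{for all }i.
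\end{equation}

Take $v_j\in B_i$ with a neighbor $v_k$, where $j\le i<k$, and let $U$ be the set with $v_j\in X_U$. Every neighbor of $v_j$ outside $U$ belongs to a separator from an earlier level of the recursion, and so precedes $U$. Hence $v_k\in U$, and then $v_i\in U$ because $U$ is an interval.

Thus $B_i$ is covered by the separators $X_U$ with $v_i\in U$. These sets $U$ form a chain $V=U_0\supset U_1\supset\cdots$ with $\mu(U_t)\le(2/3)^t\eta^2$. Therefore $h(B_i)\le\gamma_0\eta\sum_{t\ge0}(2/3)^{t/2}$, which proves \eqref{eq:boundary}.

\subsection{The Dynamic Program}

In a uniform equilibrium, each of $\alpha$ and $\beta$ is a subset sum at some vertex. We try all such pairs $(\alpha,\beta)$, of which there are at most $(n2^\eta)^2$. Put $\tau(v)=\alpha$ for rows and $\tau(v)=\beta$ for columns.

For $S\subseteq V$, write $\ell_S(v)=\sum_{u\in S}w(v,u)$. Say that $S$ \emph{satisfies} $v$ if $\ell_S(v)\le\tau(v)$, with equality when $v\in S$. The uniform equilibria with maximum loads $\alpha$ and $\beta$ correspond exactly to the sets $S$ that meet both $R$ and $C$ and satisfy every vertex.

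Call $S\subseteq V_i$ \emph{$i$-feasible} if it satisfies every vertex of $V_i\setminus B_i$. These vertices have no neighbors outside $V_i$, so the restriction of an $(i+1)$-feasible set to $V_i$ is $i$-feasible. The \emph{signature} of $S$ records whether $S$ meets $R$ and whether it meets $C$. For each $v\in B_i$, it also records $\ell_S(v)$ and whether $v\in S$. By \eqref{eq:boundary}, the number of signatures is at most
\[
4\prod_{v\in B_i}2\sigma(v)\le4\cdot2^{h(B_i)}=2^{O(\eta)} .
\]

All earlier neighbors of $v_{i+1}$ lie in $B_i$. So the signature of $S$, together with the decision whether to add $v_{i+1}$, determines the new loads on $B_i\cup\{v_{i+1}\}$. It therefore determines whether the new set is $(i+1)$-feasible, and what its signature is.

For $i=0,1,\dots,n$ in turn, we can thus compute the number of $i$-feasible sets with each signature, and store one example of each. Since $B_n=\emptyset$, the last table gives the answer for $(\alpha,\beta)$. Each uniform equilibrium is counted for exactly one pair. To prescribe a vertex, we forbid the decision to omit it. \qed

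\section{Proof of Lemma \ref{lem:uniform}}

A \emph{Boolean system} consists of equations $\sum_x a_{e,x}x=T$ in $0/1$ variables. The coefficients are non-negative integers, and all equations $e$ have the same positive integer right-hand side $T$. The \emph{size} of the system is its number of nonzero coefficients. Its \emph{incidence graph} joins $e$ to $x$ when $a_{e,x}>0$, and we assume that this graph has no isolated vertices. A \emph{negation} is an equation $Tx+Ty=T$.

We first turn $\Phi$ into a Boolean system with a planar incidence graph, and then turn that system into a game.

\subsection{Embedding the Equations into the Plane}

\begin{lemma}\label{lem:embed}
Given $\Phi$ and $\rho\ge2$, one can construct in polynomial time a Boolean system of size $O(m^2/\min\{\rho,m\})$ that has a planar incidence graph and is solvable if and only if $\Phi$ is. Together, $T$ and the nonzero coefficients take at most $\rho-1$ values, each at most $2^{\rho-2}$.
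\end{lemma}

\begin{proof}
If $\rho\le3$, put $\lambda=1$ and $T=1$. If $\rho\ge4$, put
\[
\lambda=\min\{m,\lfloor\rho/2\rfloor-1\},\qquad T=2^{2\lambda}-1 .
\]
In both cases, $\min\{\rho,m\}/5\le\lambda\le m$.

\emph{Routing.} Place the variables of $\Phi$ on a horizontal line and its equations on a parallel line below. Each of the $m$ occurrences is a wire running downward. The wires start in the order of their variables and must end in the order of their equations. A \emph{junction} rearranges at most $2\lambda$ consecutive wires in any prescribed way.

Split the $m$ positions into $k=\lceil m/\lambda\rceil$ consecutive blocks, all of size $\lambda$ except possibly the last. We claim that $k^2$ junctions suffice. If $k\le2$, one junction is enough. Otherwise, apply junctions to the pairs of blocks $(1,2),(2,3),\dots,(k-1,k)$ in turn. Each junction moves those of its wires that are destined for block $k$ into its right-hand block, where they fit. The last junction also puts them in their final order. Induction on the first $k-1$ blocks proves the claim.

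\emph{Wires.} Start each wire with two successive negations, so that it carries its own copy of its variable. At the bottom, write each equation of $\Phi$ on the variables carried by its wires, and multiply it by $T$. It remains to implement the junctions.

\emph{Junctions for $\rho\ge4$.} Let $x_0,\dots,x_{s-1}$ be the incoming variables, where $s\le2\lambda$. Take fresh variables $x_s,\dots,x_{2\lambda-1}$ and $y_0,\dots,y_{2\lambda-1}$, and write the single equation
\[
\sum_{j=0}^{2\lambda-1}2^j(x_j+y_j)=T .
\]
It says that $\sum_j2^jy_j=\sum_j2^j(1-x_j)$. By uniqueness of binary expansions, it holds exactly when $y_j=1-x_j$ for all $j$. The equation is one vertex of the incidence graph, so $y_0,\dots,y_{s-1}$ can leave it in any order. One further negation on each outgoing wire restores its value.

\emph{Junctions for $\rho\le3$.} We only need to exchange two wires. In the spirit of Lichtenstein's crossover \cite{Lic82}, we use one fresh variable for each pair of input values:
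\begin{gather*}
x+p_1+p_2=1,\quad y+p_2+p_3=1,\quad x'+p_3+p_4=1,\quad y'+p_4+p_1=1,\\
p_1+p_2+p_3+p_4=1 .
\end{gather*}
The first four equations form an $8$-cycle with $p_1,\dots,p_4$. Draw the fifth equation inside this cycle, and draw $x,y,x',y'$ outside it in this cyclic order. The four choices of the nonzero $p_i$ give all four values of $(x,y)$, always with $x'=1-x$ and $y'=1-y$. Again we negate both outputs.

The resulting incidence graph is planar, and the solutions of the system restrict to exactly the solutions of $\Phi$. Its size is $O(m+k^2\lambda)=O(m^2/\lambda)$. For $\rho\le3$, the only value used is $1$. For $\rho\ge4$, the values are $1,2,\dots,2^{2\lambda-1}$ and $T$. There are $2\lambda+1\le\rho-1$ of them, each less than $2^{2\lambda}\le2^{\rho-2}$.
\end{proof}

\subsection{Reduction from Boolean Systems to Games}

\begin{lemma}\label{lem:boolean}
From a Boolean system of size $N$ with a planar incidence graph, one can construct in polynomial time a planar $2T$-ringed game with $O(N)$ vertices that has a uniform equilibrium if and only if the system is solvable. The matrix $M_R$ is $0/1$-valued, and the positive entries of $M_C$ are among $1$, $2T$ and the numbers $2a_{e,x}$.
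\end{lemma}

\begin{proof}
Fix a plane embedding. Replace each edge between a variable $x$ and an equation $e$ by a path
\[
x,\ f,\ x',\ f',\ x'',\ e .
\]
Here $f$ and $f'$ are negations, and $x''$ takes the place of $x$ in $e$. This preserves solvability. Assign to every variable and every equation an incident face, its \emph{home}. Do this so that the homes of $f$ and $f'$ are the faces on the two sides of their path, which may coincide.

Put a $2T$-ring in every face, and build the core as follows.
\begin{itemize}
\item The variables are rows and the equations are columns. If $a_{e,x}>0$, there is an arc $(e,x)$ of weight $2a_{e,x}$.
\item Each equation $e$ has an arc of weight $1$ to a new row $t_e$, its \emph{token}.
\item Each variable $x$ has an arc of weight $1$ to a receiver in the home of $x$. Each token $t_e$ has an arc of weight $1$ to a receiver in the home of $e$.
\item For each equation $e$ and each face $F$ incident with $e$, there is a new row $q_{e,F}$ with an arc of weight $1$ to $e$. This row is a target of the ring in $F$.
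\end{itemize}
The rows $t_e$ and $q_{e,F}$ subdivide spokes, so the game is planar. It has $O(N)$ vertices. Every face is the home of some negation, so its ring has a receiver and a sender. Arcs in the core go only from the rows $q_{e,F}$ to equations, and from equations to variables and tokens. Every vertex has an entering arc. Hence the game is $2T$-ringed.

Suppose that the system has a solution. Let $z$ agree with it on the variables, and put $z=1$ on all other vertices. Every row has a single outgoing arc, of weight $1$, so its load is $1$. Every column has load $2T+1$. Thus $z$ is a uniform equilibrium.

Conversely, let $z$ be a uniform equilibrium. By Lemma \ref{lem:ring}, some ring is active and $\beta=2T+1$. Suppose that the ring in a face $F$ is active, and let $e$ be an equation incident with $F$. Then $q_{e,F}$ is played, and so $e$ is played. Therefore
\[
z_{t_e}+2\sum_xa_{e,x}z_x=2T+1 .
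\]
By parity, $z_{t_e}=1$ and $z$ satisfies $e$. The receiver of $t_e$ is then played, so the ring in the home of $e$ is active.

Apply this to the negations $f$ and $f'$ on any path that borders $F$. It follows that the ring on the other side of that path is active. The dual graph is connected, so every ring is active. Hence $z$ satisfies every equation.
\end{proof}

Applying Lemma \ref{lem:boolean} to the system of Lemma \ref{lem:embed} gives a game in which $M_C$ has at most $\rho$ distinct positive entries, each at most $2^{\rho-1}$. This proves Lemma \ref{lem:uniform}. \qed

\section{Proof of Lemma \ref{lem:row}}\label{sec:row}

A \emph{disjunctive system} has real variables $y\ge0$ and constraints $\sum_ya_{c,y}y\le1$ with non-negative integer coefficients. Some constraints are \emph{equations}, which must be tight. The others are grouped into disjoint \emph{pairs}, and at least one constraint of each pair must be tight. Size and incidence graph are defined as before, again with no isolated vertices. The \emph{graph} of the system is its incidence graph together with one edge, called a \emph{link}, between the two constraints of each pair.

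\subsection{Reduction from \ExactOne{} to Disjunctive Systems}

\begin{lemma}\label{lem:primes}
Given $\Phi$, one can construct in polynomial time a disjunctive system that has a planar graph and is solvable if and only if $\Phi$ is. The system can be chosen to have either
\begin{enumerate}
\item[(a)] size $O(m\log m)$ and coefficients in $\{0,1\}$, or
\item[(b)] size $O(m)$ and coefficients at most $m^2$.
\end{enumerate}
It has at least $m$ constraints, every variable occurs in an equation, and one of its equations has the form $u=1$.
\end{lemma}

\begin{proof}
There are at most $m/2$ equations $e$ in $\Phi$. Assign distinct primes $p_e\le m^2$ to them, and let $P$ be the product of these primes. Let $x_1,\dots,x_\nu$ be the variables of $\Phi$, and let $A_i$ be the product of the primes of the equations that contain $x_i$. Each $A_i$ divides $P$. By unique factorization, $\Phi$ is solvable if and only if
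\begin{equation}\label{eq:product}
\prod_{i\in I}A_i=P\quad\text{for some }I\subseteq\{1,\dots,\nu\}.
\end{equation}

\emph{Multipliers.} An \emph{$A$-multiplier from $s$ to $t$} is a set of equations in $s$, $t$ and fresh variables with three properties. It forces $t=As$. It can be satisfied whenever $0\le t=As\le1$. Finally, its graph stays planar when the edge $st$ is added.

For a linear form $\Lambda$, let $t:=\Lambda$ abbreviate the two equations $\Lambda+v=1$ and $v+t=1$, where $v$ is fresh. In case (b), our multiplier for a prime $p$ is $t:=ps$.

In case (a), let $1,d_1,\dots,d_r$ be the binary digits of $p$, starting with the most significant. Write $t_0:=s$ and, for $j=1,\dots,r$,
\[
t'_{j-1}:=t_{j-1},\qquad t_j:=t_{j-1}+t'_{j-1}+d_js .
\]
Take $t=t_r$. These equations force $t=ps$, and all intermediate values $t_j$ lie between $0$ and $t$. After deleting $s$, the graph is a chain of $6$-cycles joined by paths, which is outerplanar. So $s$ can be joined to any set of its vertices without losing planarity. This multiplier has size $O(\log m)$.

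Multipliers placed in series form a multiplier for the product of their factors. We obtain multipliers for $A_i$, $P$ and $P^2$ in this way.

\emph{Switches.} An \emph{$A$-switch from $s$ to $s'$} consists of an $A$-multiplier from $s$ to a fresh variable $t$, the equations
\[
t+\bar t=1,\qquad s'+\bar s=1
\]
with fresh variables $\bar t$ and $\bar s$, and the pair
\[
s+\bar s\le1,\qquad s'+\bar t\le1 .
\]
The pair says that $s\le s'\le As$, with at least one equality. So the switch forces $s'\in\{s,As\}$, and both choices are possible when $0\le As\le1$.

The four displayed constraints lie on a path from $t$ to $s$, which visits the variables $\bar t,s',\bar s$ in this order. The multiplier closes this path into a cycle, and the link is its only chord. Hence the graph of a switch is planar.

\emph{The system.} Take variables $s_0,\dots,s_\nu$, with an $A_i$-switch from $s_{i-1}$ to $s_i$ for each $i$. Add equations $u=1$ and $u'=1$, a $P^2$-multiplier from $s_0$ to $u$, and a $P$-multiplier from $s_\nu$ to $u'$. These pieces form a chain and meet only in cut vertices, so the whole graph is planar.

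In any solution, $s_0=P^{-2}$ and $s_\nu=P^{-1}$, so the choices made by the switches give \eqref{eq:product}. Conversely, suppose that $I$ satisfies \eqref{eq:product}. Put
\[
s_i=P^{-2}\prod_{j\in I,\ j\le i}A_j .
\]
Then $A_is_{i-1}\le P\cdot P^{-1}=1$ for every $i$, so all the pieces can be satisfied.

The switches contain $m$ prime multipliers in total, and the two ends contain at most $3m/2$. This gives the bounds on the size and on the number of constraints. The remaining assertions are immediate from the construction.
\end{proof}

\subsection{Reduction from Disjunctive Systems to Games}

\begin{lemma}\label{lem:disjunctive}
From a disjunctive system of size $N$ with a planar graph, one can construct in polynomial time a planar game with $O(N)$ vertices that has a row-uniform equilibrium if and only if the system is solvable. Every constraint is a row of the game. The entries of $M_C$ lie in $\{0,1,2\}$, and each positive entry of $M_R$ is $1$ or a coefficient of the system.
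\end{lemma}

\begin{proof}
Fix a plane embedding. Replace each edge between a variable $y=y_0$ and a constraint $c$ by a \emph{copy path}
\[
y_0,\ f_1,\ y_1,\ f_2,\ y_2,\ f_3,\ y_3,\ f_4,\ y_4,\ c .
\]
Here $f_j$ is the equation $y_{j-1}+y_j=1$, and $y_4$ takes the place of $y$ in $c$. Every variable is at most $1$ in any solution, so solvability is preserved. Subdivide each link by a new \emph{link vertex}.

Assign an incident face, its home, to every variable and every link vertex. On each copy path, give $y_1,y_2$ the face on one side and $y_3,y_4$ the face on the other. The links are pairwise disjoint, so they do not separate the plane. Consequently, one can travel between any two faces by crossing copy paths only, and every face borders a copy path.

Put a $2$-ring in every face, and build the core as follows.
\begin{itemize}
\item The constraints are rows. The variables and link vertices are columns. If $a_{c,y}>0$, there is an arc $(c,y)$ of weight $a_{c,y}$.
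\item Each variable has arcs of weights $1$ and $2$ to two new rows, its tokens.
\item Each link vertex $d$ has arcs of weight $2$ to the two constraints of its pair, and an arc of weight $1$ to a new row, its token.
\item Each token has an arc of weight $1$ to a receiver in the home of its owner.
\item Each equation is a target of the ring in every incident face.
\item For each link vertex $d$, there is a new row $q_d$ with an arc of weight $1$ to $d$. This row is a target of the ring in the home of $d$.
\end{itemize}
The tokens and the rows $q_d$ subdivide spokes, so the game is planar. It has $O(N)$ vertices. Since every face borders a copy path, every ring has a receiver and a sender. All arcs of the core go forward in the order: rows $q_d$, link vertices, constraints, variables, tokens. Every vertex has an entering arc. Hence the game is $2$-ringed.

Suppose that the system has a solution. Let $z$ agree with it on the variables. In each pair, put $z=1$ on one tight constraint and $z=0$ on the other constraint. Put $z=1$ on all remaining vertices. Every column then has load $3$. Every row has load at most $1$, and every played row has load exactly $1$. Thus $z$ is a row-uniform equilibrium.

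Conversely, let $z$ be a row-uniform equilibrium. By Lemma \ref{lem:ring}, some ring is active, $\beta=3$ and $\alpha>0$. Rescale $z$ on the columns so that $\alpha=1$. The values $z_y$ then satisfy every constraint as an inequality, and every played constraint is tight.

Suppose that a face with an active ring borders a copy path. The equations $f_2$ and $f_4$ of that path are targets of the ring, so they are tight. Hence one of $y_1,y_2$ is played, and so is one of $y_3,y_4$. A played variable has a played token, which in turn has a played receiver. So the rings on both sides of the path are active. It follows that every ring is active.

Every equation is therefore played, and hence tight. Every row $q_d$ is played, so every link vertex $d$ is played and has load $3$. Its token contributes at most $1$. So one of its two constraints is played, and hence tight. Thus the values $z_y$ solve the system.
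\end{proof}

Parts (a) and (b) of Lemma \ref{lem:row} follow by applying Lemma \ref{lem:disjunctive} to the two systems of Lemma \ref{lem:primes}.

\subsection{Reduction to Win-Lose Games}

For part (c), take the system of Lemma \ref{lem:primes}(a) and subdivide each link by a link vertex. Let the constraints be rows, and let the variables and link vertices be columns. Create the following arcs, all of weight $1$:
\begin{itemize}
\item from each constraint to each of its variables;
\item from each variable to one equation that contains it;
\item from each link vertex to the two constraints of its pair.
\end{itemize}
This is a planar win-lose game with $m\le n=O(m\log m)$. Let $Q$ consist of all equations, all link vertices, and the variable $u$.

Given a solution of the system, let $z$ agree with it on the variables. Put $z=1$ on the equations, on the link vertices, and on one tight constraint of each pair. Put $z=0$ on the remaining constraints. All columns have load $1$. All rows have load at most $1$, with equality for the played ones. So $z$ is an equilibrium that plays all of $Q$.

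Conversely, let $z$ be an equilibrium that plays all of $Q$. The column $u$ is played and has an entering arc, so $\alpha>0$. The equation to which $u$ points is played, so $\beta>0$. Rescale $z$ so that $\alpha=1$. Then all constraints hold as inequalities, and all equations are tight. Each link vertex has positive load, so one constraint of its pair is played and hence tight. Thus the values $z_y$ solve the system. This completes the proof of Lemma \ref{lem:row}. \qed

\end{document}
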